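# The Regret Frontier at the Moore Bound for Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds of order $\sqrt{DSAT}$ for communicating MDPs reserve part of the diameter $D$ for navigation, so they say nothing when $D$ is near its smallest feasible value, about $\log_AS$. We ask what the minimax regret is there. For every $A\ge2$, we show that the classical rate holds down to $D=\log_AS+\log_A\log S+O(1)$, with an explicit finite coefficient. Closer to the boundary it can fail. Let $\ell=\lceil\log_{A-3}S\rceil\ge4$, $A\ge\ell^2$ and $D\ge\ell$. For large $T$, the minimax expected regret is, up to universal constants,
$$\sqrt{\min\{D,\ 1+(1-S/A^\ell)D+(D-\ell)D^2\}\,SAT}.$$
In particular, raising the diameter budget from $\ell$ to $\ell+1/\ell$ can raise the regret from order $\sqrt{SAT}$ to order $\sqrt{DSAT}$. The lower bound uses actions that navigate and carry statistical information at the same time. The upper bound shows that an MDP near the Moore bound is almost deterministic, and converts this into a regret bound with no logarithm in its leading term.

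## 1 Introduction

Average-reward reinforcement learning models tasks that run without resets. For communicating MDPs with $S$ states, $A$ actions and diameter at most $D$, the accepted minimax scale at horizon $T$ is $\sqrt{DSAT}$. The lower bound of Jaksch, Ortner and Auer (2010) joins two-state blocks by a navigation tree and assumes $D\ge20\log_AS$. Yet the diameter of an MDP can be as small as $\lceil\log_AS\rceil$.

Shihab, Al Ahsan and Swaqeeb (2026) make the price of navigation explicit. They spend three actions per block on a binary tree of diameter $L\approx2\log_2S$, and their coefficient carries the factor $(D-L)/D$. This suggests a question. Is the loss caused by the construction, or does learning become easier when navigation exhausts the diameter budget? We show that the loss is avoidable over almost the whole range, and real in a narrow window at the boundary.

We make three contributions. First, we prove a finite $\sqrt{DSAT}$ lower certificate for every $A\ge2$ that needs no constant-factor margin in $D$. On the headline regime of Shihab et al., it also raises the coefficient from $0.0200$ to $0.069$. Second, we prove that an MDP of diameter close to $\ell$ with close to $A^\ell$ states is almost deterministic when $A$ is large. Third, for $A\ge\ell^2$ we determine the minimax regret through the resulting transition up to universal constants. It follows that no bound $c\sqrt{DSAT}$ with $c>0$ holds on all nonempty diameter-bounded classes. Complete proofs are in the appendices.

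## 2 Setup, Related Work, and Comparison Protocol

An MDP has $S$ states, $A$ actions per state (duplicates are allowed), and random rewards in $[0,1]$. For a pair $i=(s,a)$, let $r_i$ be the mean reward and $p_i$ the transition law. For a function $g$ on states, write $p_ig$ and $\operatorname{Var}_i(g)$ for its mean and variance under $p_i$. The diameter is $\max_{s\ne s'}\min_\pi\mathbb E^\pi_s[\tau_{s'}]$. In a communicating MDP, the optimal gain $\rho^\star$ and an optimal bias $h^\star$ satisfy
$$\rho^\star+h^\star(s)=\max_a\{r_{(s,a)}+p_{(s,a)}h^\star\}.\tag{1}$$
The pair played at time $t$ is $i_t$, the number of plays of $i$ up to time $T$ is $N_i(T)$, and the regret is $\mathcal R_T=T\rho^\star-\sum_{t\le T}R_t$.

As in Shihab et al., $\mathcal M_{\le D}(S,A)$ is the class of MDPs with exactly $S$ states and diameter at most $D$. Let $\mathcal R^\star_T$ be the minimax expected regret over this class and over initial states. The learner may know $S,A,D,T$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

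**Definition 1 (Frontier regime).** A triple $(S,A,D)$ is in the *frontier regime* if, for an integer $\ell\ge4$,
$$A\ge\ell^2,\qquad (A-3)^{\ell-1}<S\le(A-3)^\ell,\qquad D\ge\ell.$$
Its *effective diameter* is
$$\Phi=\min\{D,\ 1+(1-S/A^\ell)D+(D-\ell)D^2\}.\tag{2}$$

Jaksch et al. (2010, Appendix A) prove $D\ge\log_AS-3$ by counting action sequences. This is the MDP form of the Moore bound for digraphs (Miller and Širáň 2013), and Lemma 5 is a stability version of that count. Our families use their two-state block, synchronization words (Gilbert 1960), and de Bruijn digraphs with merged vertices (de Bruijn 1946; Fiol and Lladó 1992).

Low transition variance is known to reduce regret (Ortner 2010; Talebi and Maillard 2018; Zamir, Zurek and Chen 2026), and the worst-case rate is known up to logarithms (Zhang and Ji 2019; Boone and Zhang 2024). Those upper bounds cannot detect our transition, because $\log T>D$ when $D=\ell$ and $T\ge SA$. Zamir, Boone, Zurek and Chen (2026) remove the logarithm for episodic MDPs. They use a variance-dependent version of the MOSS bonus (Audibert and Bubeck 2009) and weight failures of optimism by occupancy. Our learner adapts both ideas.

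Following the protocol of Shihab et al., Table 1 records the mode and conditions of each bound.

| Result | Mode | Bound | Conditions |
|---|---|---|---|
| Jaksch et al., lower | expectation | $0.015\sqrt{DSAT}$ | $S,A\ge10$; $D\ge20\log_AS$; $T\ge DSA$ |
| Shihab et al., lower | expectation | $0.0152$ to $0.0291$ times $\sqrt{DSAT}$ | at least $A\ge5$; $D\ge8(L+1)$; $T\ge25DSA$ |
| Boone and Zhang, upper | high probability | $\widetilde O(\sqrt{DSAT})$ | large $T$ |
| Corollary 3, lower | expectation | $0.021\sqrt{DSAT}$ | $S\ge200$; $A\ge2$; $D\ge\log_AS+\log_A\log S+O(1)$; $T\ge25DSA$ |
| Theorem 7, both | expectation | $\Theta(\sqrt{\Phi SAT})$ | frontier regime; large $T$ |

*Table 1: Regret bounds and their ranges of validity.*

## 3 Finite-Sample Lower Certificates

Each construction starts from a baseline MDP $M_0$ and a potential $h\ge0$ that vanishes at the initial state and satisfies
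$$r_i+p_ih\le\tfrac12+h(s)\qquad\text{for every pair }i=(s,a).\tag{3}$$
A pair is *tight* if equality holds in $M_0$. We choose $m$ tight pairs as *coordinates*. For each coordinate $i$, the alternative $M_i$ is communicating and differs from $M_0$ only at $i$. There it raises the left side of (3) by $\Delta>0$, and the KL divergence from the old outcome law to the new one is at most $\kappa$.

**Lemma 1 (Planted-pair certificate).** Suppose that in each $M_i$, some policy started at some state plays only tight pairs and has $\liminf_T\mathbb E_iN_i(T)/T\ge\mu$. Then every learner satisfies
$$\max_i\mathbb E_i[\mathcal R_T]\ge\Delta T\left[\mu-\left(\frac1{\sqrt m}+\sqrt{\frac{\kappa T}{2m}}\right)^2\right].$$

### The tree family

For $S\ge40$ and $A\ge2$, set
$$d=\lceil\log_A2S\rceil,\qquad z=\lceil\log_A2d\rceil,\qquad m=\left\lceil(S-2)(A-1)\Big(1-\frac1{A-1/z}\Big)\right\rceil,$$
and suppose $D\ge d+z+3$. List the words over $\{0,\dots,A-1\}$ that contain no $z$ consecutive zeros, first by length and then lexicographically. The states are the first $S$ words. They form a tree of some depth $d'$, rooted at the empty word.

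At an internal word $w$, action $a$ leads to $wa$ if this is a state, and to the root otherwise. At the root, this move happens only with probability $1/G$, where $G=D-z-d'+1$; otherwise the state stays at the root. At a leaf, action $0$ leads to the root. All these actions pay zero.

Pair the leaves into blocks $(x,y)$. At a leftover leaf, all actions copy action $0$. In a block, each nonzero action moves to the partner with probability $q=1/(D-z)$ and otherwise stays. It pays zero at $x$ and one at $y$. The coordinates are any $m$ of these block pairs. An alternative changes $q$ to $q+\varepsilon$ if its pair is at a state $x$, and to $q-\varepsilon$ if it is at a state $y$.

**Theorem 2 (Certificate for every action count).** Let $S\ge40$, $A\ge2$, $D\ge d+z+3$ and $T\ge25DSA$. With $u=\sqrt{2DSA/(3T)}$,
$$\mathcal R_T^\star\ge\sqrt{\frac{(D-z-1)\,mT}{6}}\left[\frac1{2+u}-\left(\frac1{\sqrt m}+\frac1{\sqrt{6(1-u)}}\right)^2\right].\tag{4}$$

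**Corollary 3 (Finite coefficients).** If also $S\ge200$, then $\mathcal R_T^\star\ge0.021\sqrt{DSAT}$. On the regimes where Shihab et al. certify $0.0200$ and $0.0291$, the bound (4) gives coefficients $0.069$ and $0.115$.

**Why the depth is not charged.** Both states of a block are leaves, so navigation never uses a statistical action. The diameter budget therefore has to cover the navigation time and the block's waiting time separately, and not their sum. Only the reset length $z$, plus one, is subtracted from $D$ in (4).

### The register family

At $D=\ell$, even a one-step reset is too expensive for most targets. In the frontier regime, set
$$b=\min\{A-3,\lfloor(S/3)^{1/(\ell-1)}\rfloor\},\qquad\gamma=1-S/b^\ell,\qquad H=(\ell-1)/2.$$
The states are words over $\{0,\dots,b-1\}$. We take all words of length at most $\ell-1$, together with the lexicographically first $N$ words of length $\ell$, where $N$ makes the total equal to $S$.

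States of length $\ell$ are *core* states, and those of length $\ell-1$ are *prize* states. The *register* of a core or prize state is its last $\ell-1$ letters. Appendix A.3 checks that $N$ exists and that every word of length $\ell$ beginning with $0$ is a core state. The actions are as follows.

- $\mathsf{write}(a)$, for $a<b$, appends $a$ to a word of length less than $\ell-1$. From a state with register $w$, it leads to $wa$ if that is a core state. Otherwise it leads to $wa$ with its first letter changed to $0$, and the pair is called *spare*.
- $\mathsf{rotate}$ leads from register $w_1\cdots w_{\ell-1}$ to the core state $0\,w_{\ell-1}w_1\cdots w_{\ell-2}$.
- $\mathsf{collect}$, at a prize state $w$, leads to $0w$ with probability $1/(\ell-1)$ and otherwise stays.
- $\mathsf{reset}$, and every action not defined above, leads to the empty word.

Some writes at core states are designated *lotteries*. With probability $q$, a lottery is diverted to the prize state that has the same register as its usual destination.

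Collecting at a prize state pays one, and a lottery pays $\frac12-qH$. The other writes and the rotations at core states have mean reward $\frac12$. Everything else pays zero. Table 2 lists three versions. In version (a), core writes have Bernoulli rewards and an alternative raises one mean by $\varepsilon$. In (b) and (c), an alternative raises one diversion probability by $\varepsilon\le q$ and leaves the rewards unchanged.

| Version | Used when | Lotteries | $q$ | Coordinates | Order of $(\mathcal R_T^\star)^2/(SAT)$ certified |
|---|---|---|---|---|---|
| (a) | always | none | $0$ | core writes | $1$ |
| (b) | $\gamma\ge1/\ell$ | spare core writes | $1/(10\ell)$ | lotteries | $\gamma\ell$ |
| (c) | $D-\ell\ge\ell^{-2}$ | all core writes | $\min\{D-\ell,1/\ell\}/10$ | lotteries | $\min\{(D-\ell)\ell^2,\ell\}$ |

*Table 2: Construction ledger for the register family.*

**Theorem 4 (Lower frontier).** In the frontier regime, $\mathcal R_T^\star\gtrsim\sqrt{\Phi SAT}$ for all $T\ge25\ell DSA$.

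**Proof roadmap.** A diversion is worth $H$ in reward but leaves the register intact. It can therefore disturb a navigation path only at the last step. In (b), that step is never a lottery. In (c), four more steps repair the damage, so the diameter grows by $O(q)$ while every core write acquires variance of order $qH^2$. The same repair moves place each coordinate on a cycle of bounded length, which supplies the frequency needed in Lemma 1.

## 4 A Matching Upper Certificate

Measure the randomness of a pair by $\xi_i=1-\max_{s'}p_i(s')$.

**Lemma 5 (Rigidity near the Moore bound).** Let $A\ge4$, let $M\in\mathcal M_{\le D}(S,A)$, and let $\ell$ be an integer with $1\le\ell\le D$. Then
$$\frac1A\sum_i\min\{1,D\xi_i\}\le A^\ell-S+(D+2)\big[S(D-\ell)+4A^{\ell-1}\big].$$

To use this lemma, we need a log-free regret bound in terms of
$$W(M)=\sum_i\min\{D,\ 1+D^2\xi_i\}.$$
The cap at $D$ matters. A random pair can have bias variance of order $D^2$, but we can afford to charge it only $D$.

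**The learner.** Let $n_0=\lceil T^{2/5}\rceil$ and $\mathcal N=\{2^jn_0:j\ge0\}\cap[1,T]$.

1. Play uniformly random actions until every pair has been played $2n_0$ times. The first $n_0$ outcomes of each pair form the *pilot sample*.
2. Compute an optimal bias $f$ of the empirical pilot MDP. Let $v_i$ be one plus the variance of $f$ under the pilot estimate of $p_i$. Set
$$w_i=\min\{v_i,D\},\quad\lambda=\sqrt{\frac T{\sum_jw_j}},\quad\alpha_i=\frac{v_i}{\lambda w_i},\quad n_i^\circ=\frac{v_i}{\alpha_i^2},\quad\beta_i(n)=\alpha_i\Big(\frac{n_i^\circ}n\Big)^{3/4}.\tag{5}$$
3. At the start of episode $k$, let $n(i)$ be the largest element of $\mathcal N$ not exceeding the number of non-pilot outcomes of $i$. Form $\hat r_i,\hat p_i$ from the first $n(i)$ of these outcomes. Solve (1) with rewards $\hat r_i+\beta_i(n(i))$ and kernel $\hat p$, obtaining $(\rho_k,h_k)$. Follow a greedy policy until some $n(i)$ changes.

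If an empirical MDP is not communicating, the learner plays arbitrarily from then on.

**Theorem 6 (Randomness-sensitive certificate).** There is a universal constant $C$ such that, for every $M\in\mathcal M_{\le D}(S,A)$ and every initial state,
$$\mathbb E[\mathcal R_T]\le C\sqrt{W(M)\,T}+\widetilde O(T^{19/40}).$$
The remainder hides only powers of $\log T$ and factors depending on $(S,A,D)$.

**Proof roadmap.** The pilot bias $f$ is independent of later samples, so the noise in direction $f$ is an ordinary sample mean. The bonus exceeds its standard deviation up to sample size $n_i^\circ$. The costs of too much and too little optimism then form geometric series around $n_i^\circ$. Although $h_k$ need not be close to $f$, the difference has small conditional variance on average, both along the trajectory and under an optimal occupancy measure. It therefore contributes only to the remainder.

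## 5 The Regret Frontier

**Theorem 7 (Minimax regret near the Moore bound).** There are universal constants $c,C>0$ such that, throughout the frontier regime,
$$c\sqrt{\Phi SA}\le\liminf_{T\to\infty}\frac{\mathcal R_T^\star}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathcal R_T^\star}{\sqrt T}\le C\sqrt{\Phi SA}.$$

**Corollary 8 (Collapse and recovery).** Let $\ell\ge4$, $A\ge\ell^2$ and $S_0=(A-3)^\ell$. For large $T$, the minimax regret has order

1. $\sqrt{SAT}$ when $S=S_0$ and $D=\ell$;
2. $\sqrt{DSAT}$ when $S=S_0$ and $D=\ell+1/\ell$;
3. $\sqrt{DSAT}$ when $S=\lfloor S_0/2\rfloor$ and $D=\ell$.

**How to read the frontier.** The three summands in (2) match the three rows of Table 2. Reward noise is always available and contributes $1$. Unused capacity allows a fraction of order $1-S/A^\ell$ of the pairs to be random, each contributing order $D$. Unused time allows all pairs to be random with probability of order $D-\ell$, which contributes $(D-\ell)D^2$.

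At $S=S_0$, the whole transition occurs as $D-\ell$ grows from $\ell^{-2}$ to $\ell^{-1}$. Cases 1 and 3 also show that minimax regret is not monotone in the number of states: doubling $S$ can divide it by a factor of order $\sqrt D$.

## 6 Discussion and Limitations

The collapse concerns the class with exactly $S$ states, and its size is at most of order $\sqrt{\log S}$. The lower certificates hold at finite horizons. The upper bound is asymptotic in $T$, and we have not optimized its constant or its burn-in.

Two ranges of diameters remain open. For $(S,A)$ as in Definition 1, the class is empty when $D<\ell-1-5/A$ (Appendix B.1), so Theorem 7 omits an interval of length at most $1+5/A$. For general $A$, Theorem 2 omits feasible diameters in an interval of length at most $z+8$. We have not determined the regret in that interval for small fixed $A$.

## Appendix A: Lower-Certificate Proofs

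For $q,q'\in(0,1)$, we use
$$\operatorname{kl}(q,q')=\int_q^{q'}\frac{x-q}{x(1-x)}\,dx\le\frac{(q'-q)^2}{2\min x(1-x)},\tag{6}$$
where the minimum is over $x$ between $q$ and $q'$.

### A.1 Proof of Lemma 1

Summing (3) along a trajectory of $M_i$ gives
$$\mathbb E_i\sum_{t\le T}R_t\le\frac T2+\Delta\,\mathbb E_iN_i(T)+h(s_1)-\mathbb E_ih(s_{T+1}),$$
with equality if only tight pairs are played. The assumed policy shows that $M_i$ has optimal gain at least $\frac12+\mu\Delta$. For the learner, $h(s_1)=0$, so
$$\mathbb E_i[\mathcal R_T]\ge\Delta\big(\mu T-\mathbb E_iN_i(T)\big).\tag{7}$$

For probability laws $P,Q$ and an event $E$,
$$\big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2\le\int(\sqrt{dQ}-\sqrt{dP})^2\le\operatorname{KL}(P\|Q).$$
Apply this to the history up to the choice of $i_t$. The chain rule for divergence gives
$$\sqrt{\mathbb P_i(i_t=i)}\le\sqrt{\mathbb P_0(i_t=i)}+\sqrt{\kappa\,\mathbb E_0N_i(t-1)}.$$
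Take Euclidean norms over $(i,t)$ and use $\sum_iN_i(t)\le t$:
$$\Big(\sum_i\mathbb E_iN_i(T)\Big)^{1/2}\le\sqrt T+\sqrt{\kappa T^2/2}.$$
Averaging (7) over the $m$ coordinates finishes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 3

**Diameter.** At least $A^d(1-dA^{-z})\ge A^d/2\ge S$ words of length $d$ are admissible. Hence $d'\le d$ and $G\ge4$. Repeating action $0$ reaches the root within $z$ steps. From the root, any state is reached in expected time at most $G+d'-1=D-z$. No coordinate is used, so all alternatives have diameter at most $D$.

**Number of coordinates.** The internal words form an initial segment of the list, say of size $I$. Each of the first $I-1$ has $A$ children, unless it ends in $z-1$ zeros, in which case it has $A-1$.

Such an exceptional word has the form $w0^{z-1}$, with $w$ not ending in zero. Its prefixes $w,w0,\dots,w0^{z-1}$ lie among the first $I-1$ words, and these sets are disjoint for different $w$. So at most a fraction $1/z$ of these words is exceptional. Counting tree edges gives
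$$S-1\ge(I-1)(A-1/z)+1.$$
At least $S-I-1\ge(S-2)\big(1-\frac1{A-1/z}\big)$ leaves are therefore paired. Each has $A-1$ nonzero actions, so $m$ coordinates are available.

**Potential.** Put $h=\frac12$ at the root and $h(w)=(G+|w|)/2$ at the other internal words. Put $h(y)=1/(2q)$ at the rewarding state of each block, and $h=0$ at the other leaves. Start at a leaf with $h=0$.

Every leaf has length at least $d'-1$, so
$$h(y)=(G+d'-1)/2\le(G+|y|)/2.$$
Thus each navigation action raises $h$ by at most $\frac12$ in expectation, which is (3). The nonzero block actions are tight because $q\,h(y)=\frac12$.

**Testing.** Choose $\varepsilon=\sqrt{2q(1-q)m/(3T)}$. Then $\varepsilon/q\le u<1$ and $q\le\frac14$. The policy that stays in the altered block and uses coordinate $i$ plays it with frequency at least $q/(2q+\varepsilon)\ge1/(2+u)$. By (6), we may take
$$\kappa=\frac{\varepsilon^2}{2q(1-q)(1-u)},\qquad\text{so that}\qquad\frac{\kappa T}{2m}=\frac1{6(1-u)}.$$
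Finally, $\Delta T=\varepsilon T/(2q)=\sqrt{(D-z-1)mT/6}$. Lemma 1 gives (4).

**Numerical values.** Since $A^d\ge2d$, we have $z\le d$ and hence $D-z-1\ge D/2$. If $S\ge200$, then either $A\ge3$, or $A=2$ and $z\ge5$. In both cases $1-1/(A-1/z)\ge4/9$, so $m\ge0.22SA$.

The two regimes of Shihab et al. are the last two rows below. In them, $L\ge\lfloor\log_2(S/2)\rfloor\ge d\ge z$, so Theorem 2 applies, and $m\ge(S-2)(A-2)$. All numerical entries are lower bounds.

| Regime | $\frac{D-z-1}D$ | $\frac m{SA}$ | $m$ | Bracket in (4) | Coefficient |
|---|---|---|---|---|---|
| $S\ge200$, $A\ge2$, $D\ge d+z+3$, $T\ge25DSA$ | $1/2$ | $0.22$ | $88$ | $0.156$ | $0.021$ |
| $S\ge40$, $A\ge10$, $D\ge8(L+1)$, $T\ge25DSA$ | $7/8$ | $0.76$ | $304$ | $0.208$ | $0.069$ |
| $S,A\ge100$, $D\ge64(L+1)$, $T\ge100DSA$ | $63/64$ | $0.9604$ | $9604$ | $0.290$ | $0.115$ |

This proves Corollary 3. ∎

### A.3 Proof of Theorem 4

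Suppose first that $D\ge\ell+5$. In the frontier regime, $d\le\ell+1$, $z=1$ and $S>13^3$. Corollary 3 applies and suffices, since $\Phi\le D$. Assume from now on that $D<\ell+5$, so $D\le9\ell/4$.

**Sizes.** We claim that
$$b\ge A/2,\qquad3b^{\ell-1}\le S\le b^\ell,\qquad1-S/A^\ell\le3\gamma+3/\ell.\tag{8}$$
The inequality $3b^{\ell-1}\le S$ holds by the definition of $b$. If $b=A-3$, the rest follows from Definition 1 and
$$S/A^\ell=(1-\gamma)(1-3/A)^\ell\ge1-\gamma-3/\ell.$$
Otherwise $b>3^{-1/3}(A-3)-1\ge A/2$, because $A\ge16$. Then $b\ge8$ and $(\ell-1)/b\le3/8$, so
$$S<3(b+1)^{\ell-1}\le3e^{3/8}b^{\ell-1}\le\tfrac23b^\ell.$$
Thus $\gamma\ge\frac13$, and (8) holds again.

There are at most $\frac87b^{\ell-1}\le S/2$ words shorter than $\ell$. Hence $b^{\ell-1}\le S/2\le N\le b^\ell$, and the construction is well defined. It has $bN\ge SA/4$ core writes.

Read the core states as the integers $0,\dots,N-1$ in base $b$. Writing $a$ at $x$ is spare exactly when $(bx+a)\bmod b^\ell\ge N$. As $bx+a$ runs through $0,\dots,bN-1$, the number of spare core writes is at least
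$$\lfloor N/b^{\ell-1}\rfloor(b^\ell-N)\ge\gamma bN/2\ge\gamma SA/8.$$
In particular, every version in Table 2 has $m\ge100$ coordinates.

**Diameter.** Let $\mathsf{undo}(c)$ be the sequence $\mathsf{rotate},\mathsf{write}(c),\mathsf{rotate}$. Whether or not a diversion occurs, it changes the register $w_1\cdots w_{\ell-1}$ to $c\,w_1\cdots w_{\ell-2}$.

A non-core target is reached by a reset and at most $\ell-1$ deterministic writes. For a core target $y$, write $y_1,\dots,y_\ell$. From any start, the register before the last write is $y_1\cdots y_{\ell-1}$. The last write is not spare, so in versions (a) and (b) it reaches $y$ surely.

In (c), the last write fails with probability at most $2q\le1/20$, leaving the register $y_2\cdots y_\ell$. The four steps $\mathsf{undo}(y_1),\mathsf{write}(y_\ell)$ then make another attempt. The expected hitting time is at most
$$\ell+\frac{8q}{1-2q}\le\ell+10q\le D.$$
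So all alternatives belong to $\mathcal M_{\le D}(S,A)$.

**Potential.** Put $h=0$ on the core and $h(w)=|w|/2$ elsewhere, and start at the empty word. Prize states have $h=H$. Core writes, core rotations and collecting at a prize state are tight by the choice of rewards. Every other action pays zero and raises $h$ by at most $\frac12$. Thus (3) holds.

**Frequency.** Let coordinate $i$ be $\mathsf{write}(a)$ at the core state $x$. Start at $0x_1\cdots x_{\ell-1}$ and repeat the round
$$\mathsf{write}(x_\ell),\quad\mathsf{write}(a),\quad\mathsf{undo}(x_2),\quad\mathsf{undo}(x_1).$$
After any diversion, collect until the state returns to the core, and then resume. Collecting preserves the register.

Only tight pairs are played. Each round ends at its starting state, so the rounds are independent and identically distributed. A round has eight core steps, four of which are writes. Its mean length is therefore at most $8+8q(\ell-1)\le8.8$.

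The round plays $i$ whenever its first write is not diverted, which has probability at least $0.95$. By the renewal-reward theorem, Lemma 1 applies with $\mu=1/10$.

**Testing.** If $\kappa\le m/(50T)$, the bracket in Lemma 1 is at least $0.1-0.2^2=0.06$.

In (a), take $\varepsilon=\sqrt{m/(150T)}\le\frac14$. Then (6) allows $\kappa=3\varepsilon^2$, and $\Delta T=\sqrt{mT/150}$.

In (b) and (c), take $\varepsilon=\sqrt{qm/(50T)}$. This is at most $q$, because $q\ge1/(10\ell^2)$ and $T\ge\ell^2SA$. Then (6) allows $\kappa=\varepsilon^2/q$, and $\Delta T=H\sqrt{qmT/50}$.

Substituting the values of $q$ and the bounds on $m$ gives
$$(\mathcal R_T^\star)^2\gtrsim SAT\,\max\big\{1,\ \gamma\ell,\ \min\{(D-\ell)\ell^2,\ell\}\big\}.$$
When version (b) or (c) is not used, its entry in the maximum is below one, so the display still holds. By (8) and $D\le9\ell/4$, the maximum is $\gtrsim\Phi$. ∎

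## Appendix B: Upper-Certificate Proofs

### B.1 Proof of Lemma 5

Let $\omega$ be a stationary distribution of the chain that plays uniformly random actions. For each target $y$, fix a deterministic stationary policy $\pi_y$ that minimizes the expected hitting time of $y$ from all states. Let $\mathbb P^y$ be its law from $s_0\sim\omega$, and let $\tau_y=\min\{j\ge0:s_j=y\}$. Then $\mathbb E^y\tau_y\le D$.

The transition matrix of $\pi_y$ is entrywise at most $A$ times that of the random policy. Hence
$$\mathbb P^y(s_j=s)\le A^j\omega(s).\tag{9}$$
Taking $s=y$ and summing gives
$$\sum_y\mathbb E^y(\ell-\tau_y)_+\le\sum_{j<\ell}(\ell-j)A^j\le\frac{A^{\ell-1}}{(1-1/A)^2}\le2A^{\ell-1}.\tag{10}$$
Since $|\tau_y-\ell|=\tau_y-\ell+2(\ell-\tau_y)_+$, it follows that
$$\sum_y\mathbb P^y(\tau_y\ne\ell)\le B:=S(D-\ell)+4A^{\ell-1}.\tag{11}$$

Now consider the last step of these paths. Put $x_{s,y}=\mathbb P^y(s_{\ell-1}=s,\ \tau_y\ge\ell)$. For $i=(s,a)$, define its capacity and its load by
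$$c_i=A^{\ell-1}\omega(s),\qquad u_i=\sum_{y:\,\pi_y(s)=a}x_{s,y}\,p_i(y).$$
By (9), $u_i\le c_i$. Also $\sum_ic_i=A^\ell$. From (9) and (11) we obtain three estimates:
$$\sum_iu_i=\sum_y\mathbb P^y(\tau_y=\ell)\ge S-B,$$
$$\sum_i\xi_iu_i\le\sum_{i=(s,a)}\ \sum_{y:\,\pi_y(s)=a}x_{s,y}(1-p_i(y))=\sum_y\mathbb P^y(\tau_y>\ell)\le B,$$
$$\sum_i\Big(\frac1A-c_i\Big)_+=\sum_y\big(1-A^\ell\omega(y)\big)_+\le\sum_y\mathbb P^y(\tau_y\ne\ell)\le B.$$
Multiply the inequality $\frac1A\le(\frac1A-c_i)_++(c_i-u_i)+u_i$ by $\min\{1,D\xi_i\}$ and sum over $i$. The three terms contribute at most $B$, $A^\ell-S+B$ and $DB$. This proves the lemma. ∎

Inequality (10) does not use $\ell\le D$. Applied with $\ell-1$, it gives $D\ge\ell-1-2A^{\ell-2}/S$. For $(S,A)$ as in Definition 1 we have $S\ge\frac7{16}A^{\ell-1}$, which yields the feasibility bound quoted in Section 6.

### B.2 Accurate estimates and live steps

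In B.2–B.5, the symbols $O$, $\Theta$ and $\widetilde O$ may depend on $(S,A,D)$ but not on $M$. We assume that $T$ is large in terms of $(S,A,D)$, since smaller horizons are absorbed in the remainder. Each pair draws its outcomes in order from its own i.i.d. sequence.

Put $\Lambda=3\log T$. An estimate from $n$ outcomes is *accurate* if
$$|\hat r_i-r_i|\le\sqrt{\Lambda/n},\qquad|\hat p_i(s')-p_i(s')|\le\sqrt{2p_i(s')\Lambda/n}+\Lambda/n\quad\text{for all }s'.$$
By the Hoeffding and Bernstein inequalities, the pilot estimates and all non-pilot estimates with $n\in\mathcal N$ are accurate with probability $1-O(T^{-2})$. By Cauchy–Schwarz, accuracy implies
$$|(\hat p_i-p_i)g|\le\sqrt{2S\Lambda\operatorname{Var}_i(g)/n}+S\Lambda\operatorname{sp}(g)/n\qquad\text{for all }g.\tag{12}$$

Call a step *live* if it belongs to stage 3 and all estimates used so far, including the pilot, are accurate. From any state, random actions play a given pair within $2D+1$ steps with probability at least $A^{-2D-1}/2$. This follows from Markov's inequality and the matrix comparison used for (9). Hence the expected number of steps that are not live is $O(T^{2/5})$.

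Below, $\sum_t$ runs over live steps and $k$ is the episode containing $t$. There are $O(\log T)$ episodes, and in stage 3 pair $i$ is played at most $n$ times while $n(i)=n$.

Whether a step is live is determined before its outcome. So for functions $g_k$ of size $O(1)$, each fixed at the start of its episode, telescoping gives
$$\mathbb E\sum_t\big[p_{i_t}g_k-g_k(s_t)\big]=O(\log T).\tag{13}$$

An accurate kernel has diameter at most $2D$. Indeed, under $\pi_y$ and that kernel, the true expected hitting time of $y$ decreases by at least $\frac12$ per step in expectation. For nonnegative rewards, the span of an optimal bias is at most the largest reward times the diameter; this follows by summing (1) along a fastest route. Thus $\operatorname{sp}(f)\le2D$.

Given an accurate pilot, we therefore have $v_i=1+\operatorname{Var}_i(f)+o(1)$. Comparing $f$ with its value at the most likely successor gives $\operatorname{Var}_i(f)\le4D^2\xi_i$. So $\sum_iw_i\le4W$, where $W=W(M)$, and (5) yields
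$$\sum_i\alpha_in_i^\circ=\lambda\sum_iw_i\le2\sqrt{WT},\qquad\alpha_i\le2\sqrt{\frac WT}\Big(2+\frac{\operatorname{Var}_i(f)}D\Big).\tag{14}$$
Also $\beta_i(n)=\Theta(T^{1/4}n^{-3/4})$, which is $O(T^{-1/20})$ for $n\ge n_0$. The planning rewards thus lie in $[0,2]$, and $\operatorname{sp}(h_k)\le4D$ on live steps. We normalize all biases to have minimum zero.

### B.3 Variance budgets

We use $f$ as a reference function, in the spirit of Zhang, Zhou and Ji (2020). Bounding the variance of a difference of value functions is also a step in Zamir, Zurek and Chen (2026). For $i=(s,a)$, define
$$\Gamma_i^g=\rho^\star+g(s)-r_i-p_ig,\qquad\zeta_i=\hat r_i-r_i+(\hat p_i-p_i)f,\qquad e_i=(\hat p_i-p_i)(h_k-f).$$
Unless an argument is shown, $\beta_i$, $\zeta_i$ and $e_i$ take their values in the current episode. The planning equation gives
$$\Gamma_i^{h_k}\ge\rho^\star-\rho_k+\beta_i+\zeta_i+e_i,\tag{15}$$
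with equality on the pairs of the greedy policy. On live steps, $|\beta_i+\zeta_i+e_i|\le\eta$ for a deterministic $\eta=\Theta(T^{-1/20})$.

Every stationary state–action distribution $\mu$ of $M$ satisfies
$$\sum_i\mu_i\Gamma_i^g=\rho^\star-\sum_i\mu_ir_i\ge0\qquad\text{for all }g.$$
Fix an optimal one, $\mu^\star$, for which this sum is zero. Averaging (15) under $\mu^\star$ gives
$$\rho^\star-\rho_k\le-\sum_i\mu_i^\star(\beta_i+\zeta_i+e_i)\le\eta.\tag{16}$$
Averaging its equality case under a stationary distribution of the greedy policy in $M$ gives $\rho^\star-\rho_k\ge-\eta$. Hence $\Gamma^{h_k}\ge-2\eta$ on all pairs, and $\Gamma^{h_k}\le2\eta$ on played pairs. The same argument for the pilot gives $\Gamma^f\ge-2\eta$.

If $g$ takes values in $[0,K]$, then
$$\operatorname{Var}_i(g)\le p_i(g^2)-g(s)^2+2K\big(g(s)-p_ig\big)_+.\tag{17}$$
The difference $p_i(g^2)-g(s)^2$ has mean zero under $\mu^\star$, and (13) controls it along the trajectory.

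Apply (17) first to a translate of $-f$. Here $K=2D$ and $g(s)-p_ig=\rho^\star-r_i-\Gamma_i^f\le2$. So
$$\sum_i\mu_i^\star\operatorname{Var}_i(f)\le8D,\qquad\mathbb E\sum_t\operatorname{Var}_{i_t}(f)\le8DT+O(\log T).$$
With (14), this gives
$$T\sum_i\mu_i^\star\alpha_i\le20\sqrt{WT},\qquad\mathbb E\sum_t\alpha_{i_t}\le20\sqrt{WT}+O(1).\tag{18}$$

Next apply (17) to a translate of $h_k-f$. Here $K=6D$ and
$$\big(g(s)-p_ig\big)_+=\big(\Gamma_i^{h_k}-\Gamma_i^f\big)_+\le\Gamma_i^{h_k}+2\eta.$$
The right side has mean $2\eta$ under $\mu^\star$ and is at most $4\eta$ on played pairs. Therefore
$$\sum_i\mu_i^\star\operatorname{Var}_i(h_k-f)=O(\eta),\qquad\mathbb E\sum_t\operatorname{Var}_{i_t}(h_k-f)=O(\eta T).\tag{19}$$

### B.4 Bonus and noise budgets

Let $\mathbb E'$ denote expectation conditional on an accurate pilot sample. For fixed $n\in\mathcal N$, the variable $\zeta_i(n)$ is then a mean of $n$ i.i.d. centered variables of size $O(1)$. Their variance is at most $(\frac12+\sqrt{\operatorname{Var}_i(f)})^2\le2v_i$. Hence
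$$\mathbb E'\zeta_i(n)^4\le\frac{12v_i^2}{n^2}+O(n^{-3})\le16\alpha_i^4\Big(\frac{n_i^\circ}n\Big)^2,\qquad\mathbb E'|\zeta_i(n)|\le2\alpha_i\Big(\frac{n_i^\circ}n\Big)^{1/2}.\tag{20}$$

**Too little optimism.** Put $Z_i=\sum_{n\in\mathcal N}(|\zeta_i(n)|-\beta_i(n)/2)_+$. For $n\le n_i^\circ$, use $(x-y)_+\le x^4/y^3$. For $n>n_i^\circ$, drop the bonus. Since $\mathcal N$ is dyadic, (20) gives
$$\mathbb E'Z_i\le128\alpha_i\sum_{n\le n_i^\circ}\Big(\frac n{n_i^\circ}\Big)^{1/4}+2\alpha_i\sum_{n>n_i^\circ}\Big(\frac{n_i^\circ}n\Big)^{1/2}\lesssim\alpha_i.\tag{21}$$

**Too much optimism.** Consider the sum of $\beta_i+|\zeta_i|$ over the plays of $i$. A level $n\le n_i^\circ$ has at most $n$ plays, so its expected contribution is at most $3\alpha_in_i^\circ(n/n_i^\circ)^{1/4}$.

At a level $n>n_i^\circ$, we have $\beta_i+|\zeta_i|\le2\alpha_i+\zeta_i^4/\alpha_i^3$. Over at most $n$ plays, the last term contributes at most $16\alpha_in_i^\circ(n_i^\circ/n)$ in expectation.

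Both series sum to $\lesssim\alpha_in_i^\circ$. Summing over $i$ with (14), and bounding the terms $2\alpha_i$ with (18), gives
$$\mathbb E\sum_t\big(\beta_{i_t}+|\zeta_{i_t}|\big)\lesssim\sqrt{WT}+O(1).\tag{22}$$

### B.5 Proof of Theorem 6

By (13) and the equality case of (15),
$$\mathbb E[\mathcal R_T]\le\mathbb E\sum_t(\rho^\star-\rho_k)+\mathbb E\sum_t(\beta_{i_t}+\zeta_{i_t})+\mathbb E\sum_te_{i_t}+O(T^{2/5}).$$
The middle sum is bounded by (22).

For the first sum, write $n=n(i)$ and $x_i=\sqrt{2S\Lambda\operatorname{Var}_i(h_k-f)/n}$. For large $T$, the last term of (12) is at most $\beta_i/4$. Using $(x-y)_+\le x^3/y^2$ and $\beta_i=\Theta(T^{1/4}n^{-3/4})$, we get
$$\big(|e_i|-\beta_i/2\big)_+\le\frac{16x_i^3}{\beta_i^2}\le\widetilde O(T^{-1/2})\operatorname{Var}_i(h_k-f).$$
So (16) and (19) give, on every live step,
$$\rho^\star-\rho_k\le\sum_i\mu_i^\star Z_i+\widetilde O(\eta T^{-1/2}).$$
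By (21) and (18), the first sum has expectation $\lesssim\sqrt{WT}+\widetilde O(\eta\sqrt T)$.

For the last sum, note that $\sum_t1/n(i_t)=O(\log T)$. Then (12), Cauchy–Schwarz and (19) give
$$\mathbb E\sum_t|e_{i_t}|=\widetilde O(\sqrt{\eta T})=\widetilde O(T^{19/40}).$$
Adding the three bounds proves the theorem. ∎

### B.6 Proof of Theorem 7 and Corollary 8

The lower bound is Theorem 4. By Theorem 6, the upper bound follows once we show $W(M)\le19\,\Phi SA$ throughout the class.

We always have $W(M)\le DSA$. If $S<A^\ell/2$ or $D>\ell+1$, then $\Phi\ge D/2$, and this suffices. Otherwise, use $W(M)\le SA+D\sum_i\min\{1,D\xi_i\}$ and Lemma 5:
$$\frac{W(M)}{SA}\le1+2\Big(1-\frac S{A^\ell}\Big)D+D(D+2)\Big(D-\ell+\frac8A\Big).$$
Here $D+2\le\frac32D$ and $8D(D+2)/A\le8(\ell+1)(\ell+3)/\ell^2<18$. Together with $W(M)\le DSA$, this proves the claim and Theorem 7.

All three cases of Corollary 8 lie in the frontier regime. They have, respectively, $1\le\Phi\le1+3\ell^2/A\le4$, $\Phi=D$, and $\Phi\ge D/2$. ∎
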